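# Online Energy Budgeting with Toggling Costs: A Dichotomy against T-Step Lookahead

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data center meets a long-term energy cap by switching servers between configurations, and each switch has a price. The standard guarantee for online energy budgeting, near-optimality against $T$-step lookahead, leaves this toggling cost out. We determine what can be guaranteed when it is included. We assume finitely many configurations, toggles that are charged to the cost but not to the cap, an arbitrary input fixed in advance, and a budgeting period that is long compared with $T$. For any fixed system whose configurations differ in power, the worst case depends on one property: whether the power curves of two configurations cross. Suppose that the benchmark's average cost is $\kappa\to0$, measured in toggles. With vanishing overrun per slot, the best expected average cost achievable online is $\Theta(\kappa\log(1/\kappa))$ if no curves cross, and $\Theta(\sqrt\kappa)$ otherwise. If the cap is enlarged by a factor $1+\varepsilon$, the optimal asymptotic competitive ratios are $\Theta(\log(1/\varepsilon))$ and $\Theta(1/\varepsilon)$, respectively. Our algorithm, duoBud, keeps two random configurations and runs the one that draws less power. For $n$ noncrossing configurations with equal toggling costs, its ratio is at most $8\ln(1+n/\varepsilon)$, without any convexity assumption.**

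## I. Introduction

An operator who commits to a monthly or yearly energy cap must spend the budget before knowing the workload. Islam, Ren and Quan [1] call this problem *energy budgeting*. Their algorithm, eBud, prices energy through a virtual deficit queue [2]. Its cost is close to that of an oracle with $T$ slots of lookahead, and its overrun of the cap is bounded.

This guarantee treats reconfiguration as free. Toggling costs, such as those of putting a server to sleep or migrating a virtual machine (VM), are set aside in [1] with a pointer to the techniques of [3]. Without a cap, toggling is well understood: right-sizing has a constant competitive ratio [4]–[6], and general configuration spaces are covered by metrical task systems [7].

The two theories do not combine directly. Once energy is priced, an $r$-competitive algorithm for the priced problem may use $r$ times the benchmark's energy, which defeats the cap. Refined algorithms for task systems [8]–[10] can reduce the factor on energy to $1+\varepsilon$, but their factor on toggling then grows like $1/\varepsilon$.

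In this paper, we determine when that loss is necessary. Fix a system with finitely many configurations that do not all draw the same power. Each toggle has a positive cost of at most $D$ and is not counted against the cap. Two configurations *cross* if each draws strictly less power than the other under some operating condition. Table I gives the optimal guarantees of randomized online algorithms against $T$-step lookahead. They are worst-case over $T$, budgets and inputs fixed in advance, in the limit of a long budgeting period. The constants depend on the system.

**Table I. Optimal guarantees as $\kappa,\varepsilon\to0$ (Theorem 3).**

| Power curves | Same cap: average cost when the benchmark's is at most $\kappa D$ | Cap enlarged by $1+\varepsilon$: competitive ratio |
|---|---|---|
| No two cross | $\Theta(D\kappa\log(1/\kappa))$ | $\Theta(\log(1/\varepsilon))$ |
| Some two cross | $\Theta(D\sqrt{\kappa})$ | $\Theta(1/\varepsilon)$ |

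The near-optimality in [1] therefore does not survive toggling. Even for one on/off server, no algorithm with vanishing overrun per slot has a competitive ratio independent of $T$. However, when no curves cross, as for the servers studied in [1], the dependence on $\varepsilon$ is exponentially better than the existing methods give.

Our algorithm, duoBud, draws two configurations from a slowly changing distribution and runs the one that uses less energy. The energy saved by this choice pays for the toggling that the energy price causes, however high that price is. Taking the better of two samples is an idea of Bhaskara et al. [11], who use it in online learning without budgets or switching costs.

Sections II and III give the model and the benchmark. Section IV presents duoBud, and Section V gives the lower bounds and the dichotomy. Section VI discusses related work, and Section VII concludes. All proofs are in the appendices.

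## II. Model

The budgeting period has $K$ slots, $t=0,\dots,K-1$. The input is fixed in advance but otherwise arbitrary. The data of slot $t$ are revealed at its start.

### A. Data Center

The data center consists of $M$ *units*, and unit $i$ has $n_i\ge2$ *configurations*. In each slot, each configuration offers a compact *menu* of options $(g,p)$, where $g\ge0$ is an operating cost and $p\ge0$ is an amount of energy. An empty menu means that the configuration is unavailable, for example because it would be overloaded.

A *schedule* selects an available configuration and one of its options for every unit and slot. Costs and energies add across units. Any group of interacting components can be modeled as a single unit. We scale energy so that the total in a slot is at most 1, and we assume that the total operating cost in a slot is bounded by a constant.

### B. Toggling

Unit $i$ *toggles* in slot $t\ge1$ if its configuration differs from that of slot $t-1$. The cost may depend on the two configurations and lies in $[D_i/\chi,\,D_i]$, where $D_i>0$ and $\chi\ge1$. Changing options within a configuration is free. Toggles are not counted against the energy cap.

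### C. Ranking

A *ranking* of a unit in slot $t$ is a total order $\prec_t$ on its configurations such that, whenever $x\prec_t y$, no option of $x$ uses more energy than any option of $y$. If every menu has at most one option, sorting by energy gives a ranking. The ranking is *fixed* if one known order works in all slots.

Fixed rankings arise naturally in the model of [1]. There the VM placement is exogenous, so each server is a unit. (The shared peak power limit is treated in Section IV-C.)

- If only sleep transitions are costly, the configurations are *off* and *on*. The menu of *on* contains all feasible speeds and VM allocations. The ranking *off* $\prec$ *on* is fixed for all power and delay functions.
- If speed changes are costly too, each speed $x$ is a configuration. When service rates are proportional to the CPU allocation, a server with load $W$ draws power $p_s+W p_c(x)/x$. Ranking by speed is valid whenever $p_c(x)/x$ is nondecreasing. For the server simulated in [1], with $p_s=190$ W, these values are about $9,14,23,31,44$.

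A time-varying carbon intensity that multiplies all energies preserves a ranking. In contrast, the ranking can change if a load may run on either of two machines, one more efficient at low load and the other at high load.

## III. Problem Formulation

### A. Objective and Constraint

The *cost* of a schedule is its operating cost plus its toggling cost, and its *average cost* is this total divided by $K$. Let $p(t)$ be its total energy in slot $t$. The cap is $Z=zK$, where $z\in[0,1]$.

### B. Offline Problem Formulation

The operator's problem is

$$\textbf{P1}:\quad \text{minimize the average cost subject to } \sum_{t=0}^{K-1}p(t)\le zK .$$

On arbitrary inputs, online algorithms cannot approach such a benchmark even when toggling is free [13], [14].

**$T$-step lookahead.** Following [1], [2], let $K=RT$ and give each frame of $T$ slots an equal share of the budget:

$$\textbf{P2}:\quad \text{minimize the average cost subject to } \sum_{t=rT}^{(r+1)T-1}p(t)\le zT,\quad r=0,\dots,R-1 .$$

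We write $G_T^*$ for the optimal value. Since P2 optimizes all frames jointly, it is at least as strong as an oracle that sees one frame at a time.

*Feasibility assumption:* P2 has a feasible schedule. No slack is required.

## IV. Online Energy Budgeting with Toggling

### A. duoBud

The parameters are a weight $V>0$, a budget factor $\gamma\in[1,2]$, two numbers $\delta,\rho\in(0,1]$, and an integer refresh period $\tau\ge1$. All units share the deficit queue

$$q(0)=0,\qquad q(t+1)=\big[q(t)+\bar p(t)-\gamma z\big]^+, \tag{1}$$

where $\bar p(t)$ is the algorithm's *expected* energy in slot $t$.

Consider one unit and drop its index. Put $\sigma=\delta/n$ and $\eta=\rho/(4D)$. The unit keeps a distribution $w_t$ over its configurations, with $w_{-1}$ uniform. Given losses $\ell_t$, it sets $w_t(x)=0$ if $x$ is unavailable, and otherwise

$$w_t(x)=\Big[(w_{t-1}(x)+\sigma)\,e^{\eta(\theta_t-\ell_t(x))}-\sigma\Big]^+ . \tag{2}$$

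Here $\theta_t$ is the unique number for which the weights sum to one. This is the shifted entropy update known from task systems (see, e.g., [12]).

**Algorithm 1: duoBud, slot $t$**

1. Observe the menus and rankings, and set $\lambda(t)=q(t)/V$. Perform Steps 2–5 independently for each unit.
2. For each available $x$, select an option minimizing $(1+3\rho)g+\lambda(t)p$. Let $\ell_t(x)$ be the minimum.
3. Compute $w_t$ by (2).
4. If $\tau$ divides $t$, draw fresh independent samples $X_t,Y_t\sim w_t$ and a fresh coin $\omega\in\{0,1\}$ with $\Pr(\omega=1)=\rho$. Otherwise keep $\omega$ and update the two samples independently. A sample at $x$ stays with probability $\min\{1,w_t(x)/w_{t-1}(x)\}$. If it leaves, it moves to $y$ with probability proportional to $(w_t(y)-w_{t-1}(y))^+$.
5. If $\omega=1$, run the lower-ranked of $X_t$ and $Y_t$. Otherwise run $X_t$. Use the option selected in Step 2.
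6. Update the queue by (1).

Step 4 keeps $X_t$ and $Y_t$ independent with law $w_t$. Hence the unit runs $x$ with probability

$$(1-\rho)\,w_t(x)+\rho\, w_t(x)\Big(w_t(x)+2\sum_{y\succ_t x}w_t(y)\Big).$$

It follows that $\bar p(t)$, $q(t)$ and $w_t$ are deterministic functions of the input. Apart from Step 2, a unit needs $O(n\log n)$ operations per slot.

**Working principle of duoBud.** Energy pricing moves $w_t$ at a speed proportional to $\lambda(t)$ times the spread of the energy under $w_t$. Running the lower of two samples saves an amount of energy proportional to the same spread, and that saving is also valued at $\lambda(t)$. The saving therefore covers the movement at every price. With a fixed ranking, the selection causes no extra toggles, because the lower sample changes only when one of the samples moves. The second sample can raise the operating cost, but only by a constant factor.

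### B. Performance Analysis

Let $x^*$ be any schedule feasible for P2. Let $g^*$ be its average operating cost, excluding toggles. Put $s_i=(m_i+1)/K$, where $m_i$ is its number of toggles in unit $i$. Let $\nu_i$ be the fraction of slots in which the ranking of unit $i$ changes, and let $\varepsilon\in(0,1]$. We use three settings, each with its own bound $\Phi$.

*Setting A (same cap, a ranking in every slot).* Take $\gamma=1$ and any $\delta,\rho$. Put

$$\Phi=(1+3\rho)g^*+\sum_i D_i\Big[\frac{4s_i}{\rho}\ln\Big(1+\frac{n_i}{\delta}\Big)+\rho(4\delta+\nu_i)+\frac1\tau\Big]. \tag{3}$$

*Setting B (enlarged cap, fixed rankings).* Take $\gamma=1+\varepsilon$, $\delta=\varepsilon$ and $\rho=1$. Put

$$\Phi=8g^*+\sum_i D_i\Big[8s_i\ln\Big(1+\frac{n_i}{\varepsilon}\Big)+\frac1\tau\Big]. \tag{4}$$

*Setting C (enlarged cap, no ranking needed).* Take $\gamma=1+\varepsilon$, $\delta=1$ and $\rho=\varepsilon$, and force $\omega=0$, so that each unit runs $X_t$. Put

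$$\Phi=8g^*+\sum_i D_i\Big[\frac{8s_i}{\varepsilon}\ln(1+n_i)+\frac1\tau\Big]. \tag{5}$$

**Theorem 1.** *Under the feasibility assumption, duoBud has the following guarantees in each of Settings A–C, for every schedule $x^*$ feasible for P2.*

*a. Its expected energy satisfies*

$$\frac1K\sum_{t=0}^{K-1}\bar p(t)\le\gamma z+\sqrt{\frac{2V\Phi+\gamma^2T}{K}} .$$

*For any $\alpha\in(0,1)$, with probability at least $1-\alpha$, the realized average energy exceeds its expectation by at most $\sqrt{\tau\ln(1/\alpha)/(2K)}$.*

*b. Its expected average cost is at most $\Phi+\gamma^2T/(2V)$.*

Take $V=\tau=\lceil(KT^2)^{1/3}\rceil$ and keep the system and the other parameters fixed. The overrun per slot and the terms in $T/V$ and $1/\tau$ are then $O((T/K)^{1/3})$, so they vanish whenever $T=o(K)$.

With fixed rankings and $n=\max_i n_i$, Setting B has asymptotic competitive ratio at most

$$8\chi\ln(1+n/\varepsilon),$$

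which does not depend on $M$ or $T$. Setting A with $\rho=1$ keeps the original cap. It multiplies the benchmark's toggling cost by at most $4\chi\ln(1+n/\delta)$ and its operating cost by 4, and it adds $4\delta D_i$ per unit and slot. If rankings change, a smaller $\rho$ limits the toggles caused by those changes.

### C. Integration of duoBud with Existing Systems

We first consider right-sizing [4], [6]. A pool has $M$ identical servers, and slot $t$ needs at least $x_t^{\min}$ of them. With $x$ servers active, the operating cost $g_t(x)\ge0$ is convex on $\{x_t^{\min},\dots,M\}$. The energy is $p_t^0+p_t^1x\le 1$, where $p_t^0,p_t^1\ge0$. Turning one server on or off costs $D$.

**Proposition 1.** *For right-sizing, Theorem 1 holds with $n_i=2$, $\nu_i=0$ and $\chi=1$. In particular, with the cap enlarged by $1+\varepsilon$, the asymptotic competitive ratio is at most $8\ln(1+2/\varepsilon)$ for every $M$.*

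A peak power limit on a single unit is part of its menus. A limit shared by several units can be enforced in expectation.

**Proposition 2.** *Suppose that every option also has a peak power from a finite subset of $[0,\hat p_{\max}]$, and that the rankings order peak power as well as energy. Suppose that $x^*$ has total peak power at most $\hat P$ in every slot. Then a variant of Setting A satisfies Theorem 1 and has expected total peak power at most $\hat P$ in every slot. In any given slot, the realized total exceeds $\hat P+\hat p_{\max}\sqrt{(M/2)\ln(1/\alpha)}$ with probability at most $\alpha$.*

Several budgets can be handled even if they order the configurations differently, provided that consumption does not vary with time.

**Proposition 3.** *Suppose that P2 imposes $k$ budgets, each normalized as above, and that each configuration consumes a fixed vector of resources. Then a variant of duoBud satisfies Theorem 1 for every budget, in Settings A and B, with $\nu_i=0$ and with $T$ replaced by $k(T+\tau)$. No ranking needs to be assumed.*

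In Proposition 3, the errors vanish for fixed $T$ and $k$ when, for example, $\tau=\lceil K^{1/4}\rceil$ and $V=\sqrt K$.

## V. Lower Bounds and the Dichotomy

### A. Power Models

Consider one unit with $n$ configurations and toggling costs in $[D/\chi,D]$. A *power model* is a set $\mathcal P\subseteq[0,1]^n$ of profiles, one for each operating condition. In each slot, an *input over $\mathcal P$* chooses a profile $p\in\mathcal P$, a nonempty set of available configurations, and their operating costs. An available configuration $x$ has a single option, with energy $p(x)$.

The model is *nontrivial* if some profile is not constant. Otherwise decisions have no effect on energy. The model *crosses* if there are configurations $a,b$ and profiles $p,p'\in\mathcal P$ with

$$p(a)<p(b)\quad\text{and}\quad p'(a)>p'(b).$$

If it does not cross, the relation "$p(x)\le p(y)$ for all $p\in\mathcal P$" is total and transitive. Breaking its ties gives a fixed ranking.

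### B. Results

**Theorem 2.** *Let $\mathcal P$ be nontrivial. Put $h(T)=\sqrt T$ if $\mathcal P$ crosses, and $h(T)=\ln T$ otherwise. There are constants $c,C>0$, depending only on $\mathcal P$, with the following property. For every sufficiently large $T$, there is a budget rate $z$ and, for every $R$, a random input over $\mathcal P$ with $RT$ slots and zero operating costs, such that:*

*a. Every realization has a schedule feasible for P2 with at most five toggles per frame.*

*b. For any $U\ge0$, every randomized online algorithm with expected energy at most $Z+RU$ makes at least $R\,[\,c\,h(T)-C(1+U)\,]$ toggles in expectation.*

The logarithmic case needs only one on/off server whose slots are either busy or idle.

We now define the quantities in Table I. Algorithms may know the system, $T$, $z$ and $K$. Inputs range over those for which P2 is feasible. Each $o(1)$ is uniform over inputs as $K\to\infty$ with $T$ fixed.

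- $\mathrm{COST}(\kappa)$ is the infimum of all $f$ such that, for every $T$ and $z$, some online algorithm has expected average energy at most $z+o(1)$ and expected average cost at most $f+o(1)$ on all inputs with $G_T^*\le\kappa D$.
- $\mathrm{RATIO}(\varepsilon)$ is the infimum of all $r$ such that, for every $T$ and $z$, some online algorithm has expected average energy at most $(1+\varepsilon)z+o(1)$ and expected average cost at most $rG_T^*+o(1)$ on all inputs.

**Theorem 3.** *Let $\mathcal P$ be nontrivial. Statements a and b hold as $\kappa,\varepsilon\to0$, with constants depending only on $n$, $\chi$ and $\mathcal P$.*

*a. If $\mathcal P$ does not cross, then $\mathrm{COST}(\kappa)=\Theta(D\kappa\ln(1/\kappa))$ and $\mathrm{RATIO}(\varepsilon)=\Theta(\ln(1/\varepsilon))$.*

*b. If $\mathcal P$ crosses, then $\mathrm{COST}(\kappa)=\Theta(D\sqrt\kappa)$ and $\mathrm{RATIO}(\varepsilon)=\Theta(1/\varepsilon)$.*

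*c. If $\chi=1$, the worst value of $\mathrm{RATIO}(\varepsilon)$ over noncrossing models is $\Theta(\ln(1+n/\varepsilon))$, with absolute constants, for all $n\ge2$ and $\varepsilon\in(0,1]$.*

Thus no fixed system of this kind has an intermediate rate, and a single crossing pair suffices for the worse one.

## VI. Related Work

**Energy capping and long-term constraints.** The deficit queue and its analysis against lookahead are due to Neely [2], and [1] applies them to virtualized data centers. Later work studies regret against window benchmarks and spending plans [13], [15], [17]. Braverman et al. [16] obtain optimal regret against classes of experts whose spending stays near a common schedule. These results do not charge for changing actions. Our concern is the cost that toggling adds even as $K\to\infty$, and we have not optimized the vanishing terms.

**Right-sizing and task systems.** Without a cap, right-sizing has a 2-competitive randomized algorithm [5], [6], and uniform task systems have ratio $\Theta(\log n)$ [7]. Algorithms that are nearly 1-competitive in service cost appear in [8]–[10], [12]. Our upper bounds for crossing models are what those methods give when combined with a queue. We include them to complete the classification. The random-walk argument in the matching lower bound is standard for experts with limited switching [22].

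The logarithmic tradeoff has two precedents. For two configurations, a priced bound of the same order can be derived from the solution of two-point unfair task systems [18]. Randomized paging with a larger cache [19] shows a similar logarithm for a capacity imposed in every step. Our bound covers any number of ranked configurations, arbitrary operating costs and a long-term cap.

**Switching costs with long-term terms.** Lechowicz et al. [20] combine switching costs with a long-term demand constraint, assuming bounded cost gradients. Li, Han, Wierman and Ren [21] combine quadratic switching costs with a long-term fairness penalty and prove an asymptotic competitive ratio against a frame-based benchmark. Their long-term term belongs to the objective, so the ratio multiplies it as well. A cap requires the factor on energy to stay at or near one.

**Better of two samples.** Bhaskara et al. [11] show that probing two random actions and playing the better one gives horizon-independent regret. To tolerate wrong hints, they also use the second sample with only a small probability. We borrow both devices. What we add is that the saving can pay for movement, and that a fixed ranking makes the selection free of extra toggles. To our knowledge, the resulting bound for ranked systems and the dichotomy are new.

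## VII. Conclusion

For a fixed finite system, the price of combining an energy cap with toggling costs against $T$-step lookahead is determined by whether power curves cross. Without crossings the loss is logarithmic, and running the lower of two random configurations attains it. With one crossing the loss is polynomial. We leave open the best dependence on $\chi$, toggles that consume budgeted energy, and shared peak limits that must hold on every realization.

## Appendix A: Proof of Theorem 1

We first analyze one unit. Suppose that its available configurations carry deterministic numbers $g_t(x),e_t(x)\ge0$, and run Steps 3–5 with $\ell_t=(1+3\rho)g_t+e_t$. Let $A_t$ be the configuration that is run, and put

$$J=\mathbb E\sum_{t}\big[g_t(A_t)+e_t(A_t)\big]+D\cdot\mathbb E[\text{number of toggles}].$$

For any sequence $x_t^*$ of available configurations with $m$ toggles, put

$$\mathcal L=\sum_t\ell_t(x_t^*)+\frac{4D}{\rho}(m+1)\ln\Big(1+\frac n\delta\Big).$$

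**Lemma 1.** *Suppose that $e_t$ is nondecreasing along $\prec_t$, and that the ranking changes in $F$ slots that are not multiples of $\tau$. Then*

$$J\le\mathcal L+\min\{4\delta\rho DK,\ \delta\rho\mathcal L\}+\rho DF+DK/\tau .$$

*If instead $\omega$ is forced to $0$ and $\delta=1$, then $J\le(1+\rho/2)\mathcal L+DK/\tau$, with no assumption on rankings.*

*Proof.* Fix a slot, and write $\langle f\rangle=\sum_x w_t(x)f(x)$, where the sum is over the support of $w_t$. We omit the index $t$ when it is clear.

**Step 1: the update.** For every configuration, define

$$u(x)=\ln\frac{w_t(x)+\sigma}{w_{t-1}(x)+\sigma},\qquad v(x)=1-e^{-u(x)} .$$

Then $(w_t+\sigma)v=w_t-w_{t-1}$ and $u-v\ge (v^+)^2/2\ge0$. By (2),

$$u(x)\ge\eta(\theta-\ell(x))\ \text{ for available }x,\quad\text{with equality if }w_t(x)>0. \tag{6}$$

Some $x$ has both $w_t(x)>0$ and $w_t(x)\ge w_{t-1}(x)$. For this $x$, (6) gives $\theta\ge\ell(x)\ge0$. Since $u(x)>0$ implies $w_t(x)>0$, we also have

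$$v^+\le u^+\le\eta\theta\quad\text{at every configuration.} \tag{7}$$

Define

$$H=\sum_x(w_t+\sigma)(u-v),\qquad \psi=\sigma\sum_x u,\qquad S=\sigma\sum_x v^+ .$$

We have $\sum_x(w_t+\sigma)v=0$ and $H\ge\sigma\sum_x(u-v)\ge\psi-S$. Therefore

$$\eta(\theta-\langle\ell\rangle)=\langle u\rangle=H-\psi\ge-S. \tag{8}$$

**Step 2: movement.** Outside refresh slots, each sample moves with probability $\mu=\sum_x(w_t-w_{t-1})^+$. By (8), $\langle u\rangle^+\le\langle u\rangle+S$. Hence

$$\mu=\langle v^+\rangle+S\le\langle u^+\rangle+S\le\big\langle(u-\langle u\rangle)^+\big\rangle+\langle u\rangle+2S .$$

Let $\Gamma=\mathbb E\,(e(Y_t)-e(X_t))^+$. On the support of $w_t$, we have $u-\langle u\rangle=\eta(\langle\ell\rangle-\ell)$. Since $g\ge0$, we have $\langle(\langle g\rangle-g)^+\rangle\le\langle g\rangle$. Jensen's inequality gives $\langle(\langle e\rangle-e)^+\rangle\le\Gamma$. Thus

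$$\mu\le\eta\big[(1+3\rho)\langle g\rangle+\Gamma\big]+\langle u\rangle+2S. \tag{9}$$

**Step 3: the second sample pays for the movement.** Because $e$ respects the ranking and $\mathbb E\min\{e(X_t),e(Y_t)\}=\langle e\rangle-\Gamma$,

$$\mathbb E\,e(A_t)=\langle e\rangle-\rho\Gamma .$$

Also, $g(A_t)\le g(X_t)+\omega g(Y_t)$, so $\mathbb E\,g(A_t)\le(1+\rho)\langle g\rangle$.

Let $J_t=\mathbb E[g(A_t)+e(A_t)]+2D\mu$. We substitute (9) and use $2D\eta=\rho/2$. The coefficient of $\Gamma$ becomes $-\rho/2$. The coefficient of $\langle g\rangle$ becomes $1+\rho+\frac\rho2(1+3\rho)\le1+3\rho$. Hence

$$J_t\le\langle\ell\rangle+2D\langle u\rangle+4DS .$$

Put $\beta=4D/\rho-2D\ge 2D/\rho$. By (8) and $H\ge0$,

$$J_t\le\theta+\beta\psi+\Big(4DS-\frac{2D}{\rho}H\Big). \tag{10}$$

We bound the bracket in two ways. Using $H\ge\sigma\sum_x(v^+)^2/2$, it is at most

$$\sigma D\sum_x\Big(4v^+-\frac{(v^+)^2}{\rho}\Big)\le4\delta\rho D .$$

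Using (7), it is also at most $4D\delta\eta\theta=\delta\rho\theta$.

**Step 4: summation.** The terms $\psi_t$ telescope, and concavity of the logarithm gives

$$\sum_t\psi_t=\sigma\sum_x\ln\frac{w_{K-1}(x)+\sigma}{1/n+\sigma}\le0. \tag{11}$$

By (6), $\theta_t\le\ell_t(x_t^*)+u_t(x_t^*)/\eta$. On each of the $m+1$ intervals where $x^*$ is constant, the terms $u_t(x_t^*)$ telescope to at most $\ln(1+1/\sigma)$. Hence

$$\sum_t\theta_t\le\mathcal L. \tag{12}$$

Outside refresh slots, a toggle requires that a sample moves, or that $\omega=1$ and the ranking changes. Fewer than $K/\tau$ refresh slots follow slot 0. So $J\le\sum_tJ_t+\rho DF+DK/\tau$. Together with (10)–(12), this proves the first claim.

For the second claim, $A_t=X_t$. By (7) and $\delta=1$, we have $\mu=\sum_x(w_t+\sigma)v^+\le2\eta\theta$, so $D\mu\le\rho\theta/2$. By (8), $\langle g+e\rangle\le\langle\ell\rangle\le\theta+\psi/\eta$. Summing with (11) and (12), and adding the refresh slots, completes the proof. ∎

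*Proof of Theorem 1.* Apply Lemma 1 to each unit, with $g_t(x)$ and $e_t(x)=\lambda(t)p$ taken from the option selected in Step 2. By that selection, $\ell_t(x_t^*)$ is at most the loss of the option used by $x^*$.

Let $\mathcal C$ be the total expected cost of duoBud, and let $p^*(t)$ be the energy of $x^*$. Use the first term of the minimum in Setting A, the second term in Setting B, and the lemma's second claim in Setting C. In each case, summing over units gives

$$\mathcal C+\sum_t\lambda(t)\bar p(t)\le K\Phi+\gamma\sum_t\lambda(t)p^*(t). \tag{13}$$

The rest follows the drift argument of [2]. Since $|\bar p(t)-\gamma z|\le\gamma$, squaring (1) and summing gives

$$\tfrac12q(K)^2\le\sum_tq(t)(\bar p(t)-\gamma z)+\tfrac12\gamma^2K .$$

Within frame $r$, we have $|q(t)-q(rT)|\le\gamma(t-rT)$ and $|p^*(t)-z|\le1$, and the terms $p^*(t)-z$ have a nonpositive sum. Summing over frames gives

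$$\sum_tq(t)(p^*(t)-z)\le\tfrac12\gamma K(T-1).$$

Multiplying (13) by $V$ and using these two inequalities, we obtain

$$V\mathcal C+\tfrac12q(K)^2\le VK\Phi+\tfrac12\gamma^2KT. \tag{14}$$

Dropping $q(K)^2$ proves part b. Dropping $\mathcal C\ge0$ and using $\sum_t\bar p(t)\le\gamma Z+q(K)$ proves the first bound in part a.

Finally, the energies used in different refresh periods are independent. Each lies between 0 and the length of its period, and the squared lengths sum to at most $\tau K$. Hoeffding's inequality gives the remaining bound. ∎

## Appendix B: Proofs of the Propositions

*Proof of Proposition 1.* We split the pool into on/off layers, a standard device in right-sizing (see, e.g., [23]). Layer $j$ is a unit that uses energy $p_t^1$ when on and none when off.

For $j\le x_t^{\min}$, *off* is unavailable and *on* costs nothing. For larger $j$, put $\Delta_j=g_t(j)-g_t(j-1)$. Then *on* costs $\Delta_j^+$ and *off* costs $(-\Delta_j)^+$. Add the cost $\min g_t$ and the energy $p_t^0$ to every option of layer 1.

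By convexity, $\min g_t+\sum_j(-\Delta_j)^+=g_t(x_t^{\min})$. So if $Q$ is the set of active layers, their total operating cost is

$$g_t(x_t^{\min})+\sum_{j\in Q,\ j>x_t^{\min}}\Delta_j\ \ge\ g_t(|Q|),$$

with equality when $Q=\{1,\dots,|Q|\}$. Running $|Q|$ servers therefore uses the same energy as the layers and has no larger operating or toggling cost. Conversely, representing the benchmark by initial segments preserves its energy and both costs. Theorem 1 now applies to the layers. ∎

*Proof of Proposition 2.* In Step 2, add $\zeta\hat p$ to the loss of an option with peak power $\hat p$, where $\zeta\ge0$ is shared by all units. Allow independent random choices among tied minimizers. Let $I(\zeta)$ be the interval of expected total peak powers obtainable in the current slot.

The losses are continuous in $\zeta$, and hence so is $w_t$. Since the menus are compact, $I$ has a closed graph. By (6) and $|u|\le\ln(1+1/\sigma)$, a configuration has zero weight if its loss exceeds the minimum by more than $2\ln(1+1/\sigma)/\eta$. So for large $\zeta$, every unit uses its smallest available peak power, and the total is at most $\hat P$.

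Let $\zeta(t)$ be the smallest $\zeta$ with $\min I(\zeta)\le\hat P$. If $\zeta(t)>0$, a limit from the left shows that $\hat P\in I(\zeta(t))$. We can therefore make the expected peak power at most $\hat P$, with equality whenever $\zeta(t)>0$.

Apply Lemma 1 with $e_t=\lambda(t)p+\zeta(t)\hat p$, averaging $g_t$ and $e_t$ over ties. The new term on the left of (13) is $\sum_t\zeta(t)\hat P$, and the new term on the right is no larger. Hence (13) still holds, and so does the rest of the proof of Theorem 1. The tail bound is Hoeffding's inequality across the independent units. ∎

*Proof of Proposition 3.* Keep one queue per budget. In slot $t$, use the price vector $q(t')/V$, where $t'\le t$ is the latest refresh slot. Rank configurations by their priced consumption, breaking ties by index. The ranking changes only in refresh slots, so Lemma 1 applies with $F=0$. This gives the vector form of (13).

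After multiplying by $V$, replace $q(t')$ by $q(t)$. The error is at most $\gamma^2(t-t')$ per budget and slot, and so at most $k\gamma^2K\tau/2$ in total. Applying the drift argument to each queue gives (14), with $\|q(K)\|_2^2$ in place of $q(K)^2$ and $k(T+\tau)$ in place of $T$. The conclusions follow as before. ∎

## Appendix C: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Choose $p\in\mathcal P$ and configurations $a,b$ with $\Delta=p(b)-p(a)>0$. If $\mathcal P$ crosses, choose them so that some $p'\in\mathcal P$ has $p'(a)>p'(b)$. All other configurations are always unavailable. Call a slot with profile $p$ *busy* if only $b$ is available, and *idle* if both are. Put

$$B=\lfloor\Delta T/2\rfloor,\qquad zT=B+(T-B)p(a).$$

Each frame consists of an independent random *test block* of $B$ slots, followed by *padding*. Below we specify a reference schedule that toggles at most twice inside the block. Let $E^*\in[0,B]$ be its energy in the block, and let $E$ be the algorithm's.

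**Padding.** The padding has $j=\lfloor(B-E^*)/\Delta\rfloor$ busy slots, followed by idle slots. This is possible because $j\le T/2\le T-B$. The reference uses $b$ in the busy slots and $a$ in the idle ones. Its energy in the frame is

$$E^*+(T-B)p(a)+j\Delta\ \in\ (zT-\Delta,\ zT].$$

It toggles at most once on entering the block, twice inside it, once on entering the padding and once inside the padding. This proves part a.

No schedule uses less energy than the reference in the padding. The energy assumption of part b therefore gives

$$\frac1R\sum_{\text{frames}}\mathbb E[E-E^*]\le U+\Delta. \tag{15}$$

In what follows, $I_t$ indicates that the algorithm runs $a$ in slot $t$, and $N_t$ indicates a toggle in slot $t$. Let $N$ be the expected number of its toggles in a given test block.

**Noncrossing case.** Each test slot is busy or idle with probability $1/2$, independently. The reference uses $a$ on a longest idle run, of length $\Lambda$, and $b$ elsewhere.

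Let $y=\lfloor\frac12\log_2B\rfloor$. The block contains $\lfloor B/y\rfloor$ disjoint groups of $y$ consecutive slots, each entirely idle with probability at least $B^{-1/2}$. For large $B$, some group is entirely idle with probability at least $1/2$. Hence $\mathbb E\Lambda\ge y/2$.

After the first slot of the block,

$$I_t\le N_t+I_{t-1}\mathbf 1\{t\text{ is idle}\},$$

and the last indicator is independent of $I_{t-1}$. So $\Sigma=\sum_t\mathbb E I_t$, summed over the block, satisfies $\Sigma\le1+N+\Sigma/2$. Consequently,

$$\mathbb E[E-E^*]=\Delta(\mathbb E\Lambda-\Sigma)\ge\Delta(y/2-2N-2).$$

By (15), the average of $N$ over frames is at least $y/4-3/2-U/(2\Delta)$. This proves part b, with constants and a threshold on $T$ that depend only on $\Delta$.

**Crossing case.** Both $a$ and $b$ are available in every test slot. The profile $p_t$ is independently $p$ or $p'$, with probabilities chosen so that $\xi_t=p_t(a)-p_t(b)$ has mean zero. Then $|\xi_t|\le1$, and $\xi_t$ has positive variance.

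The reference stays at the better of $a$ and $b$ throughout the block. Relative to staying at $b$, its expected saving is $\frac12\mathbb E|\sum_t\xi_t|$. By the central limit theorem, this is at least $c'\sqrt B$ for large $B$, where $c'>0$ depends only on the law of $\xi_t$.

Relative to staying at $b$, the algorithm uses the additional energy $\sum_t\xi_tI_t$. After the first slot, $\xi_tI_t\ge\xi_tI_{t-1}-N_t$ and $\mathbb E[\xi_tI_{t-1}]=0$. The first slot contributes at least $-1$. Thus

$$\mathbb E[E-E^*]\ge c'\sqrt B-N-1 .$$

By (15), the average of $N$ over frames is at least $c'\sqrt B-2-U$. ∎

*Proof of Theorem 3.* **Upper bounds.** Apply Theorem 1 to an optimal schedule for P2. If $G_T^*\le\kappa D$, then $g^*\le\kappa D$ and $s_1\le\chi\kappa+1/K$. Without crossings, take $\rho=1$ and $\delta=\kappa$ in (3), which gives

$$\mathrm{COST}(\kappa)\le D\kappa\,\big[8+4\chi\ln(1+n/\kappa)\big].$$

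With crossings, rank by energy in each slot, and take $\delta=1$ and $\rho=\sqrt\kappa$. Since $\nu_1\le1$,

$$\mathrm{COST}(\kappa)\le4D\kappa+D\sqrt\kappa\,\big[5+4\chi\ln(1+n)\big].$$

Bounds (4) and (5) give $\mathrm{RATIO}(\varepsilon)\le8\chi\ln(1+n/\varepsilon)$ and $\mathrm{RATIO}(\varepsilon)\le8\chi\ln(1+n)/\varepsilon$, respectively.

**Lower bounds for a and b.** The inputs of Theorem 2 have $G_T^*\le5D/T$. For $\mathrm{COST}$, take $T=\lceil5/\kappa\rceil$ and $U=o(1)$. This gives

$$\mathrm{COST}(\kappa)\ge\frac D\chi\cdot\frac{c\,h(T)-C}{T},$$

which has the claimed order in both cases. For $\mathrm{RATIO}$, take $U=\varepsilon T+o(1)$. This gives

$$\mathrm{RATIO}(\varepsilon)\ge\frac{c\,h(T)-C-C\varepsilon T}{5\chi}.$$

Choose $T=\lceil1/\varepsilon\rceil$ without crossings, and $T=\lceil(c/(2C\varepsilon))^2\rceil$ with crossings.

**Part c.** The upper bound was proved above. For the lower bound, let $\mathcal P$ consist of one profile that takes both values 0 and 1. Then $\Delta=1$, so the bound $\Omega(\ln(1/\varepsilon))$ holds with absolute constants for all $\varepsilon$ below an absolute threshold.

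The dependence on $n$ is classical [7], and we give a short argument. Take $z=1$, so that the cap has no effect, and take zero operating costs. Label $2^L$ configurations by bit strings, where $L=\lfloor\log_2n\rfloor$. In each phase of $L$ slots, reveal a fresh uniform string one bit at a time, and keep only the configurations consistent with it available.

The benchmark toggles at most once per phase. An online algorithm toggles with probability at least $1/2$ in every slot after slot 0. Hence $\mathrm{RATIO}(\varepsilon)\ge L/2\ge1/2$ for every $\varepsilon$. The larger of the two lower bounds is $\Omega(\ln(1+n/\varepsilon))$. ∎
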